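# Confounding-Robust Policy Improvement When the Amount of Confounding Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confounding-robust policy learning guarantees improvement over a baseline only if the analyst supplies a valid bound Γ on unobserved confounding. We determine the cost of not knowing this bound. Given a confounded study and a randomized trial of m units, we deploy the robust policy for the smallest Γ whose promised improvement the trial confirms. With high probability this policy does no harm, however strong the confounding is. Apart from the sampling error of the observational study, it also matches the sharp minimax guarantee of an analyst who knows Γ, up to a shortfall whose average over Γ is O(log²m/m). This holds for every policy class and covariate space, with no margin condition, although the trial cannot bound Γ from above and evaluates even one policy only to accuracy m^{-1/2}. We prove that the rate is optimal, logarithms included. Ordinary validation cannot beat m^{-1/2}, and no method can when a confounding budget is unknown as well. Finally, if the baseline's outcomes are known, the trial can be dropped. Adjusting Γ while treating N patients has a total cost, averaged over Γ, of N^{1/3} up to logarithms, and this exponent is optimal too.

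## 1 Introduction

Medical records are often large and detailed enough to support personalized treatment rules. But the physicians who chose the recorded treatments knew things that the records omit, so a rule fitted to them can be worse than current practice. Randomized trials avoid this problem and are usually too small for personalization. The Women's Health Initiative (WHI) ran a study of each kind on hormone therapy, and the two disagreed (Prentice et al. 2005).

Kallus and Zhou (2018) showed how to use confounded data safely. They bound the effect of hidden variables on the odds of treatment by a number Γ and minimize worst-case regret against a baseline policy. The result depends heavily on Γ. If it is too small the guarantee is void, and if it is too large the method returns the baseline. They name the choice of Γ as an important remaining question and offer a *calibration plot*, which shows each candidate policy's worst-case regret as a function of the true confounding level. Later work has sharpened the bounds but still takes Γ as given.

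Observational data alone cannot settle the choice. We ask how much unconfounded information is needed to do as well as an analyst who knows Γ. Two natural approaches fall short. One is to bound Γ using a trial, which is impossible at any trial size. The other is to deploy the candidate that performs best in the trial, which needs order 1/ε² units for accuracy ε.

Our approach reads the calibration plot as a sequence of promises. The policy trained at level Γ promises a certain improvement, and the promise shrinks as Γ grows. We take the first promise that the trial confirms. If this happens below the true level, the confirmed improvement already meets the informed analyst's guarantee. If it happens above the true level, the overshoot is small, and it costs only a second-order amount because the curves in the plot are tangent to a concave envelope.

Our contributions are these. We prove that the rule is safe under arbitrary confounding (Theorem 1) and that about 1/ε randomized units replace knowledge of Γ (Theorem 2 and Corollary 3). A matching lower bound shows that the minimax cost, averaged over Γ, has exact order log²m/m (Theorem 4). Averaging alone does not produce this rate: it is out of reach for validation, and for every rule in the two-parameter budgeted model of Kallus and Zhou (Theorem 6). We then remove the trial and find the optimal exponent for learning Γ during deployment (Theorem 7). Proofs are in the appendix.

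## 2 Problem Statement and Preliminaries

The observational study samples (X,T,Y) from a law P. Covariates X lie in an arbitrary space, T∈{0,…,K−1} with K≥2, and Y=Y(T) is a loss. Write ẽ_t(x)=P(T=t | X=x) for the nominal propensity, W̃=1/ẽ_T(X), and P_t(·|x) for the law of Y given X=x, T=t. We assume the following throughout.

**Assumption 1 (Bounded outcomes).** 0≤Y(t)≤1.

**Assumption 2 (Overlap).** ẽ_t(x)≥ν>0. In particular, K≤1/ν and 1−ẽ_t(x)≥ν.

A *world* Q specifies what the study leaves open, namely the law Q_t(·|x) of Y(t) given X=x and T≠t, for each t. The law of Y(t) given X=x is then ẽ_tP_t+(1−ẽ_t)Q_t. Let 𝒬_Γ be the set of worlds with

$$\Gamma^{-1}\le \omega_t:=dQ_t/dP_t\le\Gamma\quad\text{for all }t.$$

By Bayes' rule, this is the marginal sensitivity model (Tan 2006) as Kallus and Zhou use it. The true inverse propensity weight is W=1+(W̃−1)ω_T.

A policy assigns treatment t with probability π(t|x). Fix a baseline π₀ and any class Π containing it. Put c_t(x)=π(t|x)−π₀(t|x). The regret and the minimax regret are

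$$R_Q(\pi)=\mathbb E_Q\sum_t c_t(X)Y(t),\qquad R^*(\Gamma)=\inf_{\pi\in\Pi}\sup_{Q\in\mathcal Q_\Gamma}R_Q(\pi)\le0 .$$

The value R\*(Γ) is the best guarantee available to an analyst who knows P and Γ. The population objective of Kallus and Zhou is an upper bound on the inner supremum, so matching R\* also matches their benchmark.

A *trial* consists of m independent units with the same covariate law, each given a uniformly random treatment. A rule uses P and the trial to choose a policy π̂. Its *shortfall* at level Γ is

$$S(\Gamma)=\sup_{Q\in\mathcal Q_\Gamma}\mathbb E\big[(R_Q(\hat\pi)-R^*(\Gamma))_+\big].$$

We study the integral of S over a range [1,Γ̄]. It bounds the expected cost for any analyst whose uncertainty about Γ has a bounded density on that range. Only the scalar Γ is averaged, and the world is chosen adversarially for each Γ. Our rules do not use Γ̄.

## 3 Related Work

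**Policy learning under a sensitivity model.** Dorn and Guo (2023) obtained sharp bounds in the marginal sensitivity model. Dorn, Guo and Kallus (2025) gave a dual form that stays valid when the outcome quantiles are wrong, and our Lemma 1 is that form written for regret. Ji, Lei and Spector (2023) develop dual bounds more generally. Hess et al. (2026) use sharp bounds for efficient policy learning at a given Γ. Methods of this kind can supply our candidates.

**Choosing the sensitivity parameter.** Comparisons with observed covariates (Hsu and Small 2013; Loh and Vansteelandt 2021; Diegert, Masten and Poirier 2026) rest on an assumed resemblance between hidden and observed variables. De Bartolomeis et al. (2024) use a trial to bound Γ from below, whereas a safety guarantee would need a bound from above.

**Combining trials with observational data.** Kallus, Puli and Shalit (2018) fit a parametric model of the bias. Chen, Zhang and Ye (2021) and Armstrong, Kline and Sun (2025) study estimation when the size of the bias is unknown. Thomas, Theocharous and Ghavamzadeh (2015) screen policies with confidence bounds. Applied to a grid of values of Γ, such validation gives a shortfall of about m^{-1/2}. We know of no earlier result with a faster rate.

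**Adaptation and safe exploration.** Selecting from an ordered family by testing goes back to Lepski (1990), and Pacchiano et al. (2020) discard learners that break their promised regret bounds. Lai (1987) showed that averaging over a parameter makes regret polylogarithmic in parametric bandits. In our problem the averaged parameter only restricts an infinite-dimensional adversary. The lower bound in Theorem 7 adapts the argument behind the trade-off of Lattimore (2015).

## 4 Choosing Γ by confirmation

### 4.1 Certificates and the calibration plot

A *certificate* is a pair z=(π,q), where q_t(x)∈[0,1] are arbitrary functions. Let f_z(t,x,y)=c_t(x)(y−q_t(x)), with positive and negative parts f_z^±. Four observational means describe z:

$$\tilde R_z=\mathbb E[\tilde W c_T(X)Y],\qquad B_z^\pm=\mathbb E[(\tilde W-1)f_z^\pm(T,X,Y)],\qquad D_z=\mathbb E\sum_tc_t(X)q_t(X).$$

Its curve in the calibration plot is

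$$U_z(\Gamma)=\tilde R_z+(\Gamma-1)B_z^++(1-\Gamma^{-1})B_z^- .$$

**Lemma 1.** Each U_z is concave, nondecreasing and 2-Lipschitz on [1,∞). For every π and Γ,

$$\sup_{Q\in\mathcal Q_\Gamma}R_Q(\pi)=\min_qU_{(\pi,q)}(\Gamma).$$

Our rule takes a list of M certificates, chosen without looking at the trial. We add the baseline to the list, with curve identically zero, and write U=min_z U_z.

### 4.2 The rule

Suppose that the four means of each certificate have been estimated to within ε≤1, and mark the estimates with hats. If P is known, then ε=0. Fix δ∈(0,1), set s²=log(4M/δ)/m, and assume s≤1/2.

Define slightly raised curves

$$u_z(\Gamma)=\hat R_z+3\varepsilon+(\Gamma-1)b_z^++(1-\Gamma^{-1})b_z^-,\qquad b_z^+=\hat B_z^++\varepsilon+s^2,\quad b_z^-=\hat B_z^-+\varepsilon .$$

Let $\hat F_z^\pm$ be the average of f_z^±(T,X,Y) over the trial. The trial's upper confidence limit for the regret of z is

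$$C_z=\hat D_z+\varepsilon+K\Big[\big(\sqrt{\hat F_z^+}+s\big)^2-\big(\sqrt{\hat F_z^-}-s\big)_+^2\Big].$$

For the baseline, set u_z≡0 and C_z=0. Let u=min_z u_z, and call z *active* at Γ if u_z(Γ)=u(Γ).

> **Algorithm 1 (First confirmed promise).** Let Γ̂ be the smallest Γ≥1 at which some active certificate has C_z≤u_z(Γ). Return the policy π̂ of that certificate.

This minimum exists. The set of such Γ is closed, and the baseline is active for large Γ because b_z^+≥s².

## 5 Analysis, improvement guarantees, and minimax optimality

Below, C denotes a constant depending only on Γ̄ and ν, and c denotes a positive absolute constant.

### 5.1 Improvement guarantee

**Theorem 1 (No harm).** In every world Q, including those that lie in no 𝒬_Γ, there is an event of probability at least 1−δ on which

$$R_Q(\hat\pi)\le u(\hat\Gamma)\le0 .$$

The analyst can therefore report −u(Γ̂) as a guaranteed improvement that rests on no sensitivity assumption.

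### 5.2 Minimax optimality

**Theorem 2 (Adaptation to Γ).** Fix Γ̄. There is a function ρ≥0, depending on neither the world nor the trial data, with

$$\int_1^{\bar\Gamma}\rho(\Gamma)\,d\Gamma\le Cs^2\log(1/s),$$

for which the following holds. On the event of Theorem 1, for every Γ≤Γ̄ such that Q∈𝒬_Γ,

$$R_Q(\hat\pi)\le U(\Gamma)+C\varepsilon+\rho(\Gamma),\tag{1}$$

$$R_Q(\hat\pi)\le U(\Gamma+\eta)+C\varepsilon+Cs^2/\eta\qquad\text{for all }\eta\in(0,1].\tag{2}$$

Inequality (2) involves no averaging. At every level, the rule comes within order s² of an analyst who overstates Γ by a fixed amount. Inequality (1) removes the overstatement.

**Corollary 3.** Suppose P is known. For every Π and every m≥m₀(Γ̄), there is a list for which Algorithm 1 does no harm with probability at least 1−1/m and satisfies

$$\int_1^{\bar\Gamma}S(\Gamma)\,d\Gamma\le C\,\frac{\log^2m}{m},\qquad \sup_{\Gamma\le\bar\Gamma}S(\Gamma)\le C\sqrt{\frac{\log m}{m}} .$$

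Neither the complexity of Π nor the dimension of X appears. By Markov's inequality, the shortfall is at most C log²m/(am) outside a set of levels of length a.

The first bound cannot be improved, even by rules that give up safety.

**Theorem 4 (Lower bound).** For each sufficiently large m, there is a known P with two treatments and ν=1/2 such that, with Π unrestricted, every rule has

$$\int_1^3S(\Gamma)\,d\Gamma\ge c\,\frac{\log^2m}{m}.$$

There is also such a P for which every rule has sup_{Γ≤3}S(Γ)≥c/√m.

Algorithm 1 does not work by estimating the confounding level, and Γ̂ can lie far below it. No valid estimate from above is available.

**Proposition 5.** There is a P with the following property for every m. Let G∈[1,∞] be a statistic such that, in every world of finite level, G is at least min{Γ: Q∈𝒬_Γ} with probability at least 1−δ. Then in the unconfounded world, G=∞ with probability at least 1−δ.

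### 5.3 Validation and budgeted uncertainty sets

Kallus and Zhou also propose a budget on total confounding. Let 𝒬_{Γ,Λ} consist of the worlds in 𝒬_Γ with 𝔼[|W−W̃| | T=t]≤Λ for all t. Define R\*(Γ,Λ) and S(Γ,Λ) accordingly.

**Theorem 6.** There is a P with no covariates, a baseline treatment 0, and two alternatives 1 and 2, each minimax optimal for some Γ, such that the following hold for all m.

(a) Every rule that treats the trial data of the two alternatives symmetrically has ∫₂³S(Γ)dΓ≥c/√m.

(b) Every rule has ∫₂³∫_{0.48}^{0.88}S(Γ,Λ)dΛdΓ≥c/√m.

Symmetry means that exchanging labels 1 and 2 in the trial data exchanges them in the output. Part (a) covers choosing the best trial mean, or the best confidence limit computed from the trial alone, with random tie-breaking. The fast rate thus requires using the order of the promises. With two parameters they are no longer totally ordered, and part (b) shows that the fast rate is lost.

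### 5.4 Estimated curves

Suppose the nominal propensities are known. Learn the list on one part of the observational study and estimate the four means on n held-out units. Each is the mean of a variable bounded by 1/ν. By Hoeffding's inequality, with probability at least 1−δ we may take

$$\varepsilon=\nu^{-1}\sqrt{2\log(8M/\delta)/n}.$$

The remaining gap U−R\* is the error of the learner that produced the list. An analyst who knows Γ faces errors of both kinds too.

The proof of Theorem 1 uses only the accuracy of D̂_z, which is an average over covariates. Wrong propensities or quantiles can therefore reduce the improvement, but they do not affect safety.

## 6 Calibrating Γ During Deployment

A separate trial may be unavailable. Suppose instead that N independent patients arrive in turn. Patient k is treated by a policy π_k chosen from past data, and the loss is then observed. We take P as known and add one assumption.

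**Assumption 3 (Known standard of care).** The baseline is deterministic, and its mean loss μ₀(x) is known.

Regret depends on the baseline treatment only through μ₀. We therefore replace that treatment's loss by the constant μ₀(x), and compute R\* and the certificates for this modified law. We use the list of Corollary 3 with N in place of m, and with q equal to μ₀ on the baseline treatment.

While certificate z is in use, record ξ=Y−q_T(X) for patients whose treatment differs from the baseline, and ξ=0 for the others. After j such patients, let $\hat F^\pm$ be the averages of ξ^±. With L=log(4N³) and s_j²=L/j, define the lower confidence limit

$$\underline C=D_z+\big(\sqrt{\hat F^+}-s_j\big)_+^2-\big(\sqrt{\hat F^-}+s_j\big)^2 .$$

> **Algorithm 2 (First unrefuted promise).** Fix h∈(0,1] and put Γ_i=1+ih. At stage i=1,2,…, deploy a certificate z_i that minimizes U_z(Γ_i). Move to the next stage as soon as the current stage's data give $\underline C>U_{z_i}(\Gamma_{i-1})$.

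No patient is assigned to a control group. Define the total shortfall

$$S_N(\Gamma)=\sup_{Q\in\mathcal Q_\Gamma}\mathbb E\Big(\sum_{k\le N}R_Q(\pi_k)-NR^*(\Gamma)\Big)_+ .$$

**Theorem 7.** Let N≥max(Γ̄,2).

(a) There is a function ρ_h≥0 with ∫ρ_h≤8h² such that, for every Γ≤Γ̄ and Q∈𝒬_Γ, with probability at least 1−1/N,

$$\sum_{k\le N'}R_Q(\pi_k)\le\frac{C\log^2N}{h}+N'\min\{0,\;R^*(\Gamma)+\rho_h(\Gamma)\}\qquad\text{for all }N'\le N .$$

Taking h=(log²N/N)^{1/3} gives $\int_1^{\bar\Gamma}S_N\le CN^{1/3}\log^{4/3}N$.

(b) There is a P satisfying Assumption 3 for which every sequential rule has ∫₁³S_N≥cN^{1/3}, for all sufficiently large N.

With h held constant, the cumulative harm never exceeds order log²N, and the long-run loss per patient averages order h².

## 7 Practical Considerations

**Some feedback is necessary.** In the one-stratum example of Appendix B, every rule that sees only P has ∫₁³S≥1/20.

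**The trial can still be used for learning.** Suppose it gives simultaneous confidence intervals of half-width w for the regrets of all policies in Π, with π̂∈Π. Replace π̂ by the policy with the lowest upper limit, but only if that limit lies below the lower limit of π̂. When the intervals cover, a replacement can only reduce regret. Theorems 1 and 2 then persist, and the final policy is also within 4w of the best in Π.

**Limitations.** The trial and the study must come from the same population. Our constants are polynomial in Γ̄ and 1/ν and have not been optimized, and we report no experiments. Theorem 7 needs Assumption 3 and leaves a logarithmic gap.

## 8 Conclusion

We determined what it costs not to know the sensitivity parameter in confounding-robust policy improvement. With m randomized units, the minimax cost averaged over Γ has order log²m/m, whatever the policy class. The rule that attains it is safe under any amount of confounding. The observational study supplies the personalization and orders the candidates, and the trial only has to locate a point in that order. A trial too small to measure a policy's value to a given accuracy can therefore still select a policy that meets the informed analyst's guarantee to that accuracy.

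# Appendix

## A Proofs of the guarantees

### A.1 Proof of Lemma 1

The shape properties hold because B_z^±≥0 and B_z^++B_z^-≤𝔼∑_t|c_t(X)|≤2.

Let Q∈𝒬_Γ. Since ∫(ω_t−1)dP_t=0,

$$R_Q(\pi)-\tilde R_z=\mathbb E\sum_t(1-\tilde e_t)\int f_z\,(\omega_t-1)\,dP_t\le(\Gamma-1)B_z^++(1-\Gamma^{-1})B_z^- .$$

For equality, let q_t(x) be the Γ/(1+Γ) quantile of P_t(·|x) where c_t(x)>0, and the 1/(1+Γ) quantile elsewhere. Where c_t(x)≠0, this gives

$$P_t(f_z>0\mid x)\le\frac1{1+\Gamma}\le P_t(f_z\ge0\mid x).$$

Set ω_t=Γ on {f_z>0} and ω_t=1/Γ on {f_z<0}. By the display, some value in [1/Γ,Γ] on {f_z=0} makes ω_t integrate to one. Where c_t(x)=0, take ω_t=1. This world attains the bound. ∎

### A.2 Two lemmas

**Lemma 2.** Let $\hat F^\pm$ each be an average of j i.i.d. variables in [0,1], with means F^±. Put Δ=4s(√F⁺+√F⁻+s). With probability at least 1−4exp(−js²),

$$0\le\big(\sqrt{\hat F^+}+s\big)^2-\big(\sqrt{\hat F^-}-s\big)_+^2-(F^+-F^-)\le\Delta,$$

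and the same holds with the superscripts + and − exchanged.

*Proof.* Hoeffding (1963, Theorem 1) bounds the probability that such an average falls at or beyond a by exp(−j·kl(a,F)), where kl is the Bernoulli relative entropy. Relative entropy dominates squared Hellinger distance, so kl(a,F)≥(√a−√F)². Hence $|\sqrt{\hat F^\pm}-\sqrt{F^\pm}|\le s$ for both signs, with the stated probability. On this event, for either sign,

$$F\le(\sqrt{\hat F}+s)^2\le F+4s\sqrt F+4s^2,\qquad F-4s\sqrt F\le(\sqrt{\hat F}-s)_+^2\le F .$$

Subtracting gives the claim. ∎

The next lemma bounds the cost of overshooting. It takes the place of a margin condition.

**Lemma 3.** Let u be continuous, concave, nondecreasing and eventually constant on [1,∞). Let β be its right derivative, and suppose β(1)≤7. For V≥1 and 0<λ≤V², there is a function ρ₀≥0 with the following properties.

(i) If 1≤γ<γ'≤V and (v−γ)²β(v)≤λ for all v∈(γ,γ'), then

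$$u(\gamma')-\beta(\gamma')(\gamma'-\gamma)\le u(\gamma)+\rho_0(\gamma).$$

(ii) ∫₁^∞ρ₀≤(λ/2)(1+log(7V²/λ)).

(iii) u(γ)+ρ₀(γ)≤u(γ+η)+2λ/η for all γ≥1 and η>0.

*Proof.* Let μ be the measure on (1,∞) with μ((v,∞))=β(v), so that β(v−)=μ([v,∞)). The set {v: β(v−)≤y} is a half-line of μ-measure at most min(y,7). Integrating over level sets gives, for every nonincreasing φ≥0,

$$\int\varphi(\beta(v-))\,\mu(dv)\le\int_0^7\varphi(y)\,dy.\tag{3}$$

Define

$$\rho_0(\gamma)=\int_{(\gamma,V]}(v-\gamma)\,\mathbf 1\{(v-\gamma)^2\beta(v-)\le\lambda\}\,\mu(dv).$$

(i) By Fubini's theorem,

$$u(\gamma')-u(\gamma)-\beta(\gamma')(\gamma'-\gamma)=\int_\gamma^{\gamma'}(\beta(v)-\beta(\gamma'))\,dv=\int_{(\gamma,\gamma']}(v-\gamma)\,\mu(dv).$$

Taking left limits in the hypothesis shows that the indicator in ρ₀ equals one throughout (γ,γ'].

(ii) Integrate first over γ and then apply (3):

$$\int\rho_0\le\frac12\int\min\Big\{V^2,\frac\lambda{\beta(v-)}\Big\}\mu(dv)\le\frac12\int_0^7\min\Big\{V^2,\frac\lambda y\Big\}dy=\frac\lambda2\Big(1+\log\frac{7V^2}\lambda\Big).$$

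(iii) We have u(γ+η)−u(γ)=∫_{v>γ}min(v−γ,η)μ(dv), which covers the part of ρ₀(γ) with v−γ≤η. On the remaining part, β(v−)≤λ/η² and v−γ≤√(λ/β(v−)). By (3), that part is at most

$$\int_0^{\lambda/\eta^2}\sqrt{\lambda/y}\,dy=2\lambda/\eta.\qquad∎$$

### A.3 Proof of Theorem 1

Let F_z^± be the mean of f_z^± under the trial law, and write R_Q(z) for the regret of the policy of z. Treatment in the trial is uniform, so

$$R_Q(z)=D_z+K(F_z^+-F_z^-).$$

By Lemma 2 and a union bound, with probability at least 1−δ all M certificates satisfy

$$R_Q(z)\le C_z\le R_Q(z)+2\varepsilon+4Ks\big(\sqrt{F_z^+}+\sqrt{F_z^-}+s\big).\tag{4}$$

The first inequality also holds for the baseline. The selected certificate ẑ therefore has R_Q(ẑ)≤C_ẑ≤u(Γ̂)≤0. ∎

### A.4 Proof of Theorem 2

Work on the event (4). Fix γ≤Γ̄ with Q∈𝒬_γ. Set

$$V=400\bar\Gamma^2/\nu^2,\qquad\lambda=s^2V^2/4 .$$

The envelope u satisfies the hypotheses of Lemma 3, since every slope is at most 2+4ε+s²≤7. Let β and ρ₀ be as in that lemma. If z is active at v, then u_z−u is nonnegative and vanishes at v, so

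$$u_z'(v)\ge\beta(v).\tag{5}$$

*Step 1: flat curves have narrow confidence limits.* Let z be a certificate other than the baseline, and put b_z=b_z^++b_z^-≥s². The law of Y(t) given X has density at most γ with respect to P_t, and 1−ẽ_t≥ν. Hence F_z^++F_z^-≤γb_z/(Kν).

Lemma 1 gives R_Q(z)+2ε≤u_z(γ). Substituting both bounds in (4) and using K≤1/ν,

$$C_z\le u_z(\gamma)+\frac{4s\sqrt{b_z}}\nu(\sqrt{2\gamma}+1)\le u_z(\gamma)+\frac{10s\sqrt{\gamma b_z}}\nu.\tag{6}$$

*Step 2: the overshoot is small.* Suppose γ<v<Γ̂, and let z be active at v. Its promise is not confirmed, so z is not the baseline and u_z(v)<C_z. Write

$$u_z(v)-u_z(\gamma)=(v-\gamma)w,\qquad w=b_z^++b_z^-/(v\gamma).$$

Since b_z≤vγw, inequality (6) yields

$$(v-\gamma)^2w\le100s^2\gamma^2v/\nu^2.\tag{7}$$

If v≥2γ, then (7) and w≥s² give v≤400γ²/ν². So v≤V in every case, and hence Γ̂≤V.

Moreover w≥b_z^++b_z^-/v²=u_z'(v)≥β(v). Thus (7) gives (v−γ)²β(v)≤λ for all v∈(γ,Γ̂).

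*Step 3: the overshoot costs little.* If Γ̂≤γ, Theorem 1 gives R_Q(π̂)≤u(Γ̂)≤u(γ). Otherwise, use in turn Lemma 1, the concavity of u_ẑ together with (5), and Lemma 3(i):

$$R_Q(\hat\pi)\le u_{\hat z}(\gamma)\le u(\hat\Gamma)-\beta(\hat\Gamma)(\hat\Gamma-\gamma)\le u(\gamma)+\rho_0(\gamma).$$

So R_Q(π̂)≤u(γ)+ρ₀(γ) in both cases.

By construction, u(Γ)≤U(Γ)+Γ(s²+6ε) for all Γ. This proves (1) with ρ(γ)=ρ₀(γ)+γs². Lemma 3(ii) gives ∫ρ₀≤(V²s²/8)(1+log(28/s²)), which implies the integral bound. Lemma 3(iii) proves (2). ∎

### A.5 Proof of Corollary 3

For j=0,…,m², Lemma 1 provides a certificate with policy in Π whose curve at 1+j/m is at most R\*(1+j/m)+1/m. The curves are 2-Lipschitz and R\* is nondecreasing, so U≤R\*+3/m on [1,m+1].

Apply Theorems 1 and 2 with ε=0 and δ=1/m. Then s² has order log m/m, and the failure event adds at most 2/m to S. Inequality (1) gives the first bound. Inequality (2) with η=s gives the second. ∎

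## B Proofs of the lower bounds

We use the bound kl(a,a')≤(a−a')²/(a'(1−a')) and Pinsker's inequality TV≤√(KL/2).

**A stratified example.** There are two treatments, each with nominal propensity 1/2, and the baseline never treats. Stratum k has mass p_k and a threshold τ_k∈[1,2]. In that stratum, observed losses under treatment are Bernoulli(1/5), and the loss without treatment is the constant (1+τ_k)/10.

For g=(g_k) with entries in [1,3], let Q_g be the world in which Q₁(·|k) is Bernoulli(g_k/5). Its likelihood ratios are g_k and (5−g_k)/4≥1/g_k, so Q_g∈𝒬_Γ whenever every g_k≤Γ. No world in 𝒬_Γ has a larger treated mean than the one with g≡Γ. Hence, for Γ≤3,

$$R_{Q_g}(\pi)=\frac1{10}\sum_kp_k\,\pi(1|k)(g_k-\tau_k),\qquad R^*(\Gamma)=-\frac1{10}\sum_kp_k(\tau_k-\Gamma)_+.\tag{8}$$

Treated means lie in [0.2,0.4]. One treated unit in stratum k therefore contributes at most (g_k−g_k')²/16 to the relative entropy between Q_g and Q_{g'}.

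The *one-stratum example* has a single stratum with τ=2. A rule that sees no trial and treats with overall probability a has S(Γ)≥(1−a)(2−Γ)/10 for Γ<2 and S(Γ)≥a(Γ−2)/10 for Γ>2. These bounds integrate to 1/20, as claimed in Section 7.

### B.1 Proof of Theorem 4

Let J be the largest integer with 8^J≤m^{1/4}. For k=0,…,J, set

$$p_k=\tfrac12\,64^{-k},\qquad w_k=8^k\sqrt{\frac{\log m}{4m}},\qquad\tau_k=1+2w_k .$$

Put the remaining mass on a stratum with threshold 1. For large m every w_k≤1/4, so R\*=0 on [2,3]. Note that

$$p_kw_k^2=\frac{\log m}{8m},\qquad p_kw_k\ge\tfrac14m^{-3/4}.$$

The intervals I_k=[1+w_k/2, 1+w_k] are disjoint. Write Q_γ for the world g≡γ, and let E_k be the event {π̂(1|k)≥1/2}.

*Case 1: for every k and every γ∈I_k, the event E_k has probability below 1/2 under Q_γ.* By (8), R_{Q_γ}(π)−R\*(γ) is a sum of nonnegative terms, one for each stratum. For γ∈I_k, the kth term is at least p_kw_k(1−π(1|k))/10. So S(γ)≥p_kw_k/40 on I_k, and

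$$\int_1^3S\ge\sum_{k=0}^J\frac{p_kw_k^2}{80}=\frac{(J+1)\log m}{640m}\ge c\,\frac{\log^2m}m .$$

*Case 2: for some k and some γ∈I_k, the event E_k has probability at least 1/2 under Q_γ.* Change g_k alone to 1+4w_k. This gives a world Q'∈𝒬₂. The relative entropy from the trial law under Q_γ to that under Q' is at most m(p_k/2)w_k²=(log m)/16.

By data processing, this relative entropy is at least ½log(1/Pr_{Q'}(E_k))−log 2. Hence Pr_{Q'}(E_k)≥m^{-1/8}/4.

In Q', treatment is beneficial only in the strata j>k. So on E_k,

$$R_{Q'}(\hat\pi)\ge\frac1{10}\Big(p_kw_k-\sum_{j>k}2p_jw_j\Big)\ge\frac{p_kw_k}{10}\Big(1-\frac27\Big)=\frac{p_kw_k}{14}.$$

Therefore S(Γ)≥m^{-7/8}/224 for every Γ∈[2,3]. This is at least c log²m/m, which proves the first claim.

For the second claim, use the one-stratum example and the worlds g=2±m^{-1/2}. Their trial laws have relative entropy at most 1/8, so their total variation distance is at most 1/4. By (8),

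$$S(2-m^{-1/2})+S(2+m^{-1/2})\ge\frac{3}{40\sqrt m}.\qquad∎$$

### B.2 Proof of Proposition 5

We use a standard collision argument, as in Barber (2020). Let X be uniform on [0,1], with two treatments, propensity 1/2, and Bernoulli(1/2) observed losses.

Fix Γ and split [0,1] into H equal cells. In each cell independently, give Q₁ the mean 1/2±(1−1/Γ)/2 with a uniformly random sign, and keep Q₀=P₀. Every such world has level exactly Γ.

When no two trial units share a cell, averaging over the signs reproduces the unconfounded trial law. A shared cell has probability at most m²/H. So in the unconfounded world, Pr(G≥Γ)≥1−δ−m²/H. Let H→∞ and then Γ→∞. ∎

### B.3 Proof of Theorem 6

Take propensities (1/4, 1/2, 1/4). The baseline loss is identically 1. The observed losses of treatments 1 and 2 are Bernoulli(0.1) and Bernoulli(0.09). The class Π is unrestricted.

A world is described by the true mean losses (θ₁,θ₂). Raising θ_t by d above its nominal value uses budget 2d/ẽ_t. So for Γ≤3, values above the nominal ones are feasible exactly when

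$$\theta_1\le0.1+\min\{0.05(\Gamma-1),\Lambda/4\},\qquad\theta_2\le0.09+\min\{0.0675(\Gamma-1),\Lambda/8\}.$$

Without a budget, treatment 2 is minimax optimal at Γ=1, and treatment 1 is minimax optimal on [2,3].

Put α=0.1+0.05(Γ−1) and α'=0.09+Λ/8. On the rectangle in part (b), (α,α') ranges over [0.15,0.2]². There the first constraint reads θ₁≤α. Also 0.09+0.0675(Γ−1)≥α+0.0075. Hence R\*(Γ,Λ)=min(α,α')−1.

Let η=0.005/√m and r∈[0.15,0.17]. Let x(r) and y(r) be the rule's expected loss in excess of r in the worlds (r, r+η) and (r+η, r). Then

$$x(r)\ge\eta\,\mathbb E_{(r,r+\eta)}[1-\hat\pi(1)],\qquad y(r)\ge\eta\,\mathbb E_{(r+\eta,r)}[\hat\pi(1)].$$

The two trial laws have relative entropy at most 10mη², so their total variation distance is below 1/2. Thus x(r)+y(r)≥η/2.

(a) A symmetric rule has x(r)=y(r)≥η/4. For Γ∈[2,2.4], take r=α. The first world lies in 𝒬_Γ and R\*(Γ)=r−1, so S(Γ)≥η/4.

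(b) When α=r and α'∈[0.18,0.2], the first world is feasible and S≥x(r). When α'=r and α∈[0.18,0.2], the second world is feasible and S≥y(r). Integrating over these two disjoint regions gives at least cη. ∎

## C Proof of Theorem 7

### C.1 Upper bound

Fix γ≤Γ̄ and Q∈𝒬_γ. While z is deployed, let F^±=𝔼ξ^±. As in A.3 and A.4,

$$R_Q(z)=D_z+F^+-F^-,\qquad F^++F^-\le\gamma(B_z^++B_z^-)/\nu .$$

Generate in advance an independent sequence of N patients for each of the first N stages. Apply Lemma 2 to every stage and every j≤N. With probability at least 1−1/N, all the lower limits satisfy

$$R_Q(z)-4s_j\big(\sqrt{F^+}+\sqrt{F^-}+s_j\big)\le\underline C\le R_Q(z).\tag{9}$$

Work on this event, and let I≥0 be the largest index with Γ_I≤γ.

*Stages above γ.* Since Γ_{I+1}>γ, Lemma 1 and (9) show that stage I+2 is never left. Let β be the right derivative of U, and set

$$\rho_h(\gamma)=2h\big(\beta(\gamma)-\beta(\gamma+2h)\big).$$

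Then ∫ρ_h≤4h²β(1)≤8h². For i∈{I+1, I+2}, concavity gives

$$R_Q(z_i)\le U_{z_i}(\gamma)\le U(\Gamma_i)-\beta(\Gamma_i)(\Gamma_i-\gamma)\le\min\{0,\;U(\gamma)+\rho_h(\gamma)\}.\tag{10}$$

*Stages i≤I.* Put σ_i=U_{z_i}'(Γ_i), which is at least (B_{z_i}^++B_{z_i}^-)/Γ̄². Put A_i=h∑_{l=i}^Iσ_l. Concavity gives

$$U(\Gamma_{i-1})\le U_{z_i}(\Gamma_{i-1})\le U(\Gamma_i)-h\sigma_i .$$

Telescoping yields U_{z_i}(Γ_{i−1})≤U(γ)−A_i and A₁≤U(γ)−U(1)≤1.

Suppose stage i has treated j+1 patients by time N'. If j≥1, the stage was not left after its first j patients. So with κ=32Γ̄³/ν, inequality (9) gives

$$j\big(R_Q(z_i)-U(\gamma)\big)\le\sqrt{\kappa\sigma_iLj}+4L-jA_i\le\frac{\kappa\sigma_iL}{4(A_i+1/N)}+4L+\frac jN .$$

The last step uses √(aj)−bj≤a/(4b). The bound is trivial for j=0, and the remaining patient adds at most 2.

Since x/(x+y)≤log((x+y)/y), the sum ∑_i hσ_i/(A_i+1/N) is at most log(1+NA₁)≤log(1+N). Also I≤Γ̄/h. The total excess over U(γ) in these stages is therefore at most

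$$\frac{\kappa L\log(1+N)}{4h}+\frac{(4L+2)\bar\Gamma}h+1\le\frac{C\log^2N}h .$$

Combine this with (10), with U(γ)≤0, and with U(γ)≤R\*(γ)+3/N. This gives the displayed inequality in part (a). The failure event adds at most 2 to S_N, so

$$\int_1^{\bar\Gamma}S_N\le C\log^2N/h+8Nh^2 .$$

The stated choice of h completes the proof. ∎

### C.2 Lower bound

Use the one-stratum example, with h=N^{-1/3}≤1/20. Let n₊ be the expected number of patients treated in the world g=2+h.

If n₊≥h^{-2}, the expected total regret in that world is at least 1/(10h). The world lies in 𝒬_Γ for every Γ∈[2.5,3], where R\*=0. Hence ∫S_N≥1/(20h).

Otherwise, fix γ∈[2−h, 2−h/2]. By the chain rule, the relative entropy between the histories under g=2+h and g=γ is at most n₊(2h)²/16≤1/4. Their total variation distance is therefore below 0.36.

Under g=2+h, Markov's inequality shows that more than N/2 patients are treated with probability at most 2/(Nh²)=2h≤0.1. So under g=γ, at least N/2 patients go untreated with probability at least 1/2. Each untreated patient forgoes at least h/20, which gives S_N(γ)≥Nh/80. Integrating over γ gives ∫S_N≥Nh²/160.

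Both bounds have order N^{1/3}. ∎
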